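# Deciding Uniform Termination of Folding, Exact Time Sampling, and Finite Bisimulation for Linear Rewrite Schemes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Symbolic search with folding, time sampling, and finite bisimulations are three standard ways to analyze dense-time systems exactly. The classes of systems on which they work have been identified one at a time. We show that, for classes given by *linear schemes*, an algorithm can do this. A scheme fixes the linear parts of guards and updates. Its instances choose the finite control and all rational constants, including the constant terms of updates.

We prove that it is decidable whether folding terminates on every bounded instance of a scheme. If it does not, then some bounded instance has a reachable set that is not definable in linear real arithmetic, so no stronger folding relation can help. We also decide whether one sampling step is exact for all instances with integer constants and non-strict guards, and whether all instances with bounded guards have a finite bisimulation. For parametric time Petri nets with inhibitor arcs, finite upper bounds, and a given token bound, this yields decidable sufficient conditions that do not depend on the parameter values.

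## 1 Introduction

Time Petri nets attach a firing interval to each transition. In *parametric time Petri nets with inhibitor arcs* (PITPNs), the bounds of these intervals may be unknown, and an inhibited transition suspends its clock. Suspension models preemption. It also makes reachability undecidable, even for bounded nets without parameters [3].

Arias et al. [1,2] analyze PITPNs with Maude and SMT solving, as a step towards the exact analysis of dense-time rewrite theories in general. Their work raises three questions:

- When does symbolic search with *folding* terminate? Their termination result assumes a finite state-class graph, but gives no way to establish this in advance. They had to strengthen the usual folding relation. Would strengthening it again help?
- When is explicit-state analysis by *time sampling* exact, and which step should be used?
- When can nested branching-time properties, which they leave for future work, be checked on a finite quotient?

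Without suspension and parameters, the classical answers are state classes [4], digital clocks [5], and regions [6]. These results depend on the shape of the guards and updates, and not on the constants or the control graph. Each new shape has needed its own proof or counterexample [7,8]. This paper shows that the existence of such results is decidable for arbitrary linear guards and updates on bounded variables.

Section 3 formalizes a shape as a *scheme*. A scheme can describe a modeling formalism with a fixed number of variables, or the structure of a single net.

Section 4 contains the main result, a decidable dichotomy. Either every bounded instance of a scheme has pseudo-polynomially many symbolic states, or some bounded instance has a reachable set that no formula of linear real arithmetic describes. Hence, if *any* method computes such a formula for all bounded instances of a scheme, then the folding of [1] already does so.

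Section 5 decides whether one sampling step is exact for all instances with integer constants and non-strict guards, and computes the coarsest such step. Section 6 decides whether all instances with bounded guards have a finite bisimulation. Section 7 applies the three results to PITPNs.

Our characterizations are exact for the family of all instances of a scheme. For one particular net they give sufficient conditions. We claim no complexity bound for the decision procedures. Proofs are in Appendix A.

## 2 Preliminaries

This section recalls PITPNs and defines the rewrite theories that we study.

### 2.1 Parametric Time Petri Nets with Inhibitor Arcs

A PITPN $\mathcal N$ is a Petri net with inhibitor arcs in which each transition $t$ has an interval $[a_t,b_t]$. The bounds are rational affine functions of the parameters, and $b_t$ may be $\infty$. A conjunction of rational linear inequalities, the *initial constraint*, restricts the parameters. A valuation $\pi$ yields a non-parametric net $\pi(\mathcal N)$. A transition is *active* if it is enabled and not inhibited.

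We use the clock semantics of [1]. Each transition $t$ has a clock $x_t$, initially $0$. A step first adds a delay $y\ge0$ to the clocks of the active transitions, none of which may exceed its upper bound. It then fires an active $t$ whose clock is at least $a_t$. This resets the clock of $t$, and of every transition that is disabled once the input tokens of $t$ are removed. A net is *$K$-bounded* if no reachable marking has more than $K$ tokens in a place.

### 2.2 Linear Theories and Folding

A *linear theory* has states $\ell(x)$, where $\ell$ is one of finitely many *locations* and $x\in\mathbb R^k$. It has an initial state $\ell_0(0)$ and finitely many rules

$$\ell(x)\longrightarrow \ell'\big(U(x,y)+c\big)\quad\textbf{if}\quad \varphi_1(x,y)\bowtie_1 b_1\wedge\dots\wedge\varphi_r(x,y)\bowtie_r b_r .$$

Here $y\in\mathbb R^m$ is a vector of fresh variables, such as the duration of a tick. The map $U$ and the forms $\varphi_j$ are linear with rational coefficients, and ${\bowtie_j}\in\{<,\le,=,\ge,>\}$. The *constants* of the rule are its bounds $b_j\in\mathbb Q$ and its *shift* $c\in\mathbb Q^k$. A theory is

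- *closed* if it has no strict comparisons,
- *bounded* if its reachable values of $x$ form a bounded set, and
- *boxed* if every guard confines each coordinate of $x$ and $y$ to a bounded interval.

Boxed theories are bounded.

A *path* is a finite sequence of consecutive rules starting at $\ell_0$. A *run* along it is a sequence $x_0=0,y_1,x_1,\dots,y_n,x_n$ satisfying its guards and updates. If there is a run, the *symbolic state* of the path consists of its last location and the set of all end values $x_n$.

Search with *folding* explores the paths that have runs. It does not extend a path whose symbolic state is contained in an earlier one. The folding relation of Arias et al. tests exactly this inclusion [1, Theorem 5]. Our results hold whether "earlier" refers to the same branch or to the whole search.

A set of states is *definable* if, at each location, it is a finite union of polyhedra given by strict or non-strict rational inequalities. These are the sets expressible in linear real arithmetic.

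## 3 Schemes and Their Instances

This section separates the linear part of a theory from its constants and its control.

**Definition 1 (Scheme).** A *scheme* $\mathcal S$ is a finite directed multigraph with a root node. Each edge $e$ carries a rational linear map $U_e:\mathbb R^{k+m}\to\mathbb R^k$ and a finite set $\Phi_e$ of rational linear forms that includes the $k+m$ coordinates.

A linear theory is an *instance* of $\mathcal S$ if there is a graph homomorphism from its locations and rules to $\mathcal S$ that sends $\ell_0$ to the root, such that every rule sent to $e$ has the linear map $U_e$ and uses only forms from $\Phi_e$.

An instance may therefore add finite memory, copy or omit rules, and choose its comparisons and constants freely.

**Example 1.** Timed automata with $k$ clocks are instances of a scheme with one node. Its edges add $y$ to all clocks and reset some of them. Its forms are $x_i$, $y$, and $x_i+y$.

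**Example 2.** For a rational $\alpha\neq0$, the scheme $\mathcal S_\alpha$ has $k=m=1$, one node, and two edges, with $U=y$ and $U=\alpha x$. Its only forms are the coordinates.

**Example 3.** For a PITPN $\mathcal N$ and a bound $K$ that the initial marking respects, the nodes of $\mathcal S(\mathcal N,K)$ are the markings with at most $K$ tokens per place. The root is the initial marking. Each firing of an active transition between two such markings gives an edge. Its map adds $y$ to the active clocks and performs the resets. Its forms are the coordinates and $x_t+y$ for active $t$. This scheme does not depend on the firing intervals.

## 4 Termination of Folding

This section characterizes the schemes on whose bounded instances folding terminates. The idea is to follow the faces of symbolic states. Their slopes depend only on which comparisons are tight, and their positions change linearly with the constants.

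### 4.1 Directions

A *move* is a pair $(e,E)$ with $E\subseteq\Phi_e$. We write $E(x,y)$ for the vector of values of the forms in $E$. The move sends a subspace $V\subseteq\mathbb R^k$ to

$$V'=\{U_e(x,y)\mid x\in V,\ y\in\mathbb R^m,\ E(x,y)=0\}.$$

A *direction* is a pair $(p,V)$ of a node and a subspace that consecutive moves can reach from the root and the subspace $\{0\}$.

A move is *independent at $V$* if the forms in $E$ are linearly independent on $V\times\mathbb R^m$. Dropping dependent forms makes any move independent without changing $V'$. The *direction graph* has the directions as vertices and the independent moves as arcs.

Consider an arc from $V$ to $V'$, a coset $z\in\mathbb R^k/V$, and a vector $b\in\mathbb R^E$. By independence, $E(x,y)=b$ has a solution with $x\in z$. The images of all such solutions form a coset of $V'$, which depends linearly on $(z,b)$. There are therefore rational linear maps $L$ and $N$ with

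$$\{U_e(x,y)\mid x\in z,\ E(x,y)=b\}=Lz+Nb\ \in\ \mathbb R^k/V'. \tag{1}$$

**Definition 2 (Tame).** A scheme is *tame* if

- **(T1)** it has finitely many directions, and
- **(T2)** along every closed walk of its direction graph, the composition of the maps $L$ has an integer trace.

### 4.2 The Dichotomy

**Theorem 1 (Completeness of Folding).** *For a scheme $\mathcal S$, the following are equivalent.*

- *(a) $\mathcal S$ is tame.*
- *(b) There is an $h$ such that every instance with integer constants and with reachable values in $[-B,B]^k$ has at most $(B+2)^h$ symbolic states per location.*
- *(c) Every bounded instance has finitely many symbolic states.*
- *(d) Search with folding terminates on every bounded instance.*
- *(e) Every bounded instance has a definable reachable set.*

**Theorem 2 (Decidability).** *It is decidable whether a scheme is tame.*

The proof of Theorem 1 also shows that if (e) fails, then it fails on a boxed instance whose control graph is a path followed by one cycle, with parallel rules.

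**Example 4.** The directions of $\mathcal S_\alpha$ are $\{0\}$ and $\mathbb R$. The nonzero traces are the powers of $\alpha$. Hence $\mathcal S_\alpha$ is tame iff $\alpha$ is an integer.

**Example 5.** Let a producer $t_1$ fill a buffer that a consumer $t_2$ empties. Let a background task $t_3$ be inhibited while the buffer holds two tokens, as it does initially. Take $K=2$.

Fire $t_2$ and then $t_1$, each time with $E=\{x_t+y\}$ for the fired transition $t$. These two moves send the line spanned by $(0,1,n)$ to the line spanned by $(0,1,n+1)$. The line for $n=1$ is reached by taking $E=\emptyset$ in the very first move. So (T1) fails.

Theorem 1 depends on instances being allowed to use shifts. The scheme $\mathcal S_{3/2}$ is not tame. However, in a bounded instance without shifts, every symbolic state is an interval with endpoints of the form $(3/2)^nb$, where $b$ is zero or a bound of the instance. Only finitely many such intervals can occur.

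## 5 Explicit-State Analysis by Time Sampling

This section decides when dense time can be replaced by a fixed grid.

A positive integer $q$ is *exact* for a theory if every path that has a run also has a run in which all coordinates of all $x_i$ and $y_i$ are multiples of $1/q$. It is a *sampling denominator* of a scheme if it is exact for every closed instance with integer constants.

Theorem 1 concerns the end values of runs, whereas sampling concerns all their values. To connect the two, we define a scheme $\mathcal S^+$ that can record one intermediate value in an additional variable $w$:

- It has two copies of $\mathcal S$, with the root in the first.
- Edges of the first copy set $w$ to $0$. Edges of the second keep $w$.
- For each edge $e$ and each coordinate $\psi$ of $(x,y)$, a further copy of $e$ leads from the first copy to the second and sets $w$ to $\psi$.
- The form $w$ is added to every $\Phi_e$.

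**Theorem 3 (Sampling).** *A scheme $\mathcal S$ has a sampling denominator iff $\mathcal S^+$ is tame. In that case the least one is computable. Otherwise there is a single closed, boxed instance with integer constants for which no $q$ is exact.*

**Example 6.** Instances of $\mathcal S_\alpha$ can force the values $\alpha^n$ and $\alpha^{-n}$. A sampling denominator therefore exists only if $\alpha=\pm1$. On $\mathcal S_2$, folding succeeds where every sampling step fails.

**Example 7.** Let three successive ticks advance the clocks $\{1,2\}$, $\{2,3\}$, and $\{3,1\}$. If all three clocks must end at $1$, then every tick lasts $1/2$. So when clocks can be suspended, integer bounds alone do not justify the unit step used in [1, Section 4].

## 6 Regions and Branching-Time Model Checking

This section decides whether a scheme admits a region construction.

For a rule $r$, let $\mathrm{Pre}_r(C)$ be the set of states with an $r$-successor in $C$. A *bisimulation* is a partition of all states that separates different locations, such that $\mathrm{Pre}_r(C)$ is a union of classes for every class $C$ and rule $r$.

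For linear forms $f_0,\dots,f_m$ on $\mathbb R^{k+m}$, let $\mathrm{elim}(f_0,\dots,f_m)$ be the determinant whose $i$-th row consists of $f_i(x,0)$ and the $m$ coefficients of $y$ in $f_i$. Expanding along the first column shows that it is a linear combination of the $f_i$ in which $y$ cancels.

The *normals* at the nodes are defined inductively. Let $e$ lead from $p$ to $p'$. Let each $f_i$ be either a form in $\Phi_e$, or $\nu_i\circ U_e$ for a normal $\nu_i$ at $p'$. If $\mathrm{elim}(f_0,\dots,f_m)\ne0$, it is a normal at $p$.

We identify proportional normals at a node and fix rational representatives. Each application of the rule above then gives a *derivation*

$$\nu=\alpha_0f_0+\dots+\alpha_mf_m. \tag{2}$$

For each $f_i$ of the second kind, the *normal graph* has an arc from $\nu_i$ to $\nu$ of weight $\alpha_i$.

**Theorem 4 (Regions).** *Every boxed instance of a scheme has a finite bisimulation iff*

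- ***(R1)*** *the scheme has finitely many normals, and*
- ***(R2)*** *the product of the weights along every simple cycle of the normal graph is an integer.*

*It is decidable whether both conditions hold.*

**Example 8.** The only normal of $\mathcal S_\alpha$ is $x$, and the only nonzero weight is $1/\alpha$. So $\mathcal S_{1/2}$ has regions but is not tame, whereas $\mathcal S_2$ is tame but has no regions.

## 7 Analyzing PITPNs

We now apply the three theorems to nets. Besides $\mathcal S(\mathcal N,K)$, we use its *parametric* version, in which the parameters are additional state variables. An initial edge sets them to fresh values, and all other edges keep them. The forms include the linear parts of the initial constraint and of the comparisons with $a_t$ and $b_t$.

**Corollary 1.** *Let $\mathcal N$ be a PITPN with finite upper bounds, and let $\pi$ be a rational valuation for which $\pi(\mathcal N)$ is $K$-bounded.*

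1. *If $\mathcal S(\mathcal N,K)$ is tame, then folding terminates on $\pi(\mathcal N)$.*
2. *If it has a sampling denominator $q$, and $\pi(\mathcal N)$ has integer bounds, then ticks of length $1/q$ produce all finite and infinite firing sequences of $\pi(\mathcal N)$.*
3. *If it satisfies (R1) and (R2), then CTL properties of the markings of $\pi(\mathcal N)$ are decidable.*
4. *Suppose that the initial constraint defines a bounded set, on which the net is always $K$-bounded. If the parametric scheme is tame, then folding terminates on $\mathcal N$ and solves reachability and safety synthesis exactly.*

*All these conditions on the schemes are decidable.*

Finite upper bounds are needed even without inhibitor arcs. Take two permanently enabled transitions with intervals $[1,1]$ and $[0,\infty)$. After $n$ firings of the first alone, the clock of the second is $n$. Folding therefore diverges, although the state-class graph is finite. This case is an exception to [1, Corollary 1].

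## 8 Related Work

*Termination of symbolic analysis.* Decidable classes of timed and hybrid systems are usually delimited by separate arguments for each kind of guard or update [4,6,7,8]. Henzinger, Majumdar, and Raskin [9] relate the termination of symbolic algorithms to the finiteness of state equivalences, but do not decide that finiteness. The closest result in spirit is due to Boigelot [10], who characterizes when iterating *one* affine map preserves definability of sets of integers. Theorems 1 and 2 concern bounded real variables, and allow many rules, arbitrary finite control, and fresh variables.

*Time sampling.* Ölveczky and Meseguer [11] give sufficient conditions for complete sampling in Real-Time Maude. For timed automata, the existence of a step that preserves the untimed language is decidable [12], as is closure under digitization [13]. Magnin, Molinaro, and Roux [14] study stopwatch nets in discrete time. Quantifying over all integer constants and examining vertices goes back to Hoffman and Kruskal [15], who treat one matrix. Theorem 3 treats the infinitely many constraint matrices of a scheme, with an unknown denominator.

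*Matrix semigroups.* Our proofs use ideas from the Burnside problem for matrix semigroups [16,17]. Lemma 1 below is Burnside's trace argument, and Lemma 4 is a classical integrality fact. Minimal unions of subspaces come from Bell and Smertnig [19], and exterior algebra is used to control ranks in [18,20]. For unary operations, the decidability part of Lemma 3 also follows from [18] or [19]. We additionally need a repeatable witness of infinity for Theorem 1, and operations with several arguments for Theorem 4.

## 9 Concluding Remarks

We have shown that uniform termination of folding, the existence of an exact sampling step, and the existence of regions are decidable for linear schemes. On the bounded instances of a scheme, folding terminates uniformly whenever the reachable sets can be written in linear real arithmetic at all.

The procedures have not been implemented, and their complexity remains to be determined. We also leave open whether uniform termination is decidable when shifts are forbidden, or when only the parameter values of one fixed net may vary.

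## A Proofs of the Results

We use standard facts about polyhedra from [21]. Two vectors or matrices are *proportional* if one is a nonzero multiple of the other. Multiplying all constants of an instance by a positive integer only rescales its runs. We may therefore assume integer constants when proving finiteness.

### A.1 Algebraic Lemmas

**Lemma 1.** *For $r\le n$, a subsemigroup of $\mathrm{PGL}_r(\mathbb Q)$ whose elements all have finite order has at most $\gamma(n)=(2n^2+1)^{n^4}$ elements.*

*Proof.* It is a group, and conjugation embeds it in $\mathrm{GL}_{r^2}(\mathbb Q)$. There each trace is a rational sum of $r^2$ roots of unity, hence an integer in $[-n^2,n^2]$. Choose group elements $b_i$, at most $n^4$ of them, that span the same space as the group. If $\mathrm{tr}(gb_i)=\mathrm{tr}(hb_i)$ for all $i$, then $\mathrm{tr}(gh^{-1})=\mathrm{tr}(1)$. Since $gh^{-1}$ has finite order, $g=h$. ∎

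**Lemma 2 (Shortening).** *Let $S$ be a semigroup of rational $n\times n$ matrices. Suppose that every $s\in S$ with $\operatorname{rank}s^2=\operatorname{rank}s$ has a positive power that acts as a scalar on the image of $s$. Then there is a $\kappa$ such that every nonzero product $s_1\cdots s_\kappa$ of elements of $S$ is proportional to the product of a proper subsequence.*

*Proof.* Color each pair of cut points $0\le i<j\le\kappa$ by the rank of $s_{i+1}\cdots s_j$. By Ramsey's theorem, taking $\kappa$ large gives a set of cut points, as large as we wish, on which this rank is a constant $r>0$.

On that set, the image of $s_{i+1}\cdots s_j$ depends only on $i$, and its kernel only on $j$, because the spaces concerned are nested and have equal dimension. Call them $\mathrm{Im}_i$ and $\mathrm{Ker}_j$. Discard the first and last cut points. For each remaining $j$, the spaces $\mathrm{Ker}_j$ and $\mathrm{Im}_j$ are complementary, since the rank does not drop across $j$.

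Let $\Delta(i,j)$ be the determinant formed by a basis of $\mathrm{Ker}_i$ and a basis of $\mathrm{Im}_j$. The matrix $\Delta$ has a nonzero diagonal. By Laplace expansion, its rank is at most $2^n$. Color each pair $i<j$ according to which of $\Delta(i,j)$ and $\Delta(j,i)$ vanish. On a monochromatic set of more than $2^n$ points neither vanishes, since otherwise $\Delta$ would have a nonsingular triangular submatrix of that size.

A second use of Ramsey's theorem therefore gives consecutive blocks $b_1,\dots,b_M$ of the product, with $M=2\gamma(n)+1$, such that each has rank $r$ and is injective on the image of each.

Products of blocks that begin with $b_1$ and end with $b_M$ all have the same image and the same complementary kernel. They form a semigroup. By the hypothesis and Lemma 1, they fall into at most $\gamma(n)$ proportionality classes.

For $0\le j\le\gamma(n)$, let $P_j$ be $b_1\cdots b_M$ with $b_2,b_4,\dots,b_{2j}$ deleted. Then $P_j$ and $P_{j'}$ are proportional for some $j<j'$. Their common prefix $b_1b_3\cdots b_{2j-1}$ is injective on the image of their common next factor $b_{2j+1}$, so it can be cancelled. Thus deleting $b_{2j+2},b_{2j+4},\dots,b_{2j'}$ from $b_{2j+1}\cdots b_M$ gives a proportional matrix. ∎

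A *multilinear system* has finitely many sorts, each a finite-dimensional rational vector space, and finitely many multilinear operations between them, including constants. A *context* is a term with exactly one hole, which has the sort of the term. A context defines a linear map. A *pump* is a ground term $u$ and a context $v$ such that the values of $v^n[u]$, for $n\ge0$, are nonzero and pairwise non-proportional.

**Lemma 3 (Pumping).** *The values of the ground terms of a multilinear system lie on finitely many lines through $0$ iff there is no pump. This property is decidable.*

*Proof.* A pump gives infinitely many lines. Assume that there is no pump.

*Components.* For each sort, choose a minimal finite union of subspaces that contains all values. It exists because such unions are Zariski closed. Call its maximal subspaces *components*. A rational vector space is not a finite union of proper subspaces. By minimality, it follows that

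$(*)$ the values in a component $Z$ do not lie in finitely many proper subspaces of $Z$.

Every operation maps a product of components into one component. To see this, let $Y$ be the union of the components of the target sort, and fix values for all arguments but one. The preimage of $Y$ is a finite union of subspaces containing all values. By $(*)$, it contains every component. Repeating this for each argument shows that a product of components is mapped into $Y$.

If its image lay in no single component, we could choose for each component a linear form that vanishes on it but not on the image. Composing these forms with the operation would give nonzero polynomials whose product vanishes identically, which is impossible.

Fix a target component for each operation and each tuple of components. Bottom-up, this labels every node of a ground term with a component containing its value.

*Contexts.* For a component $Z$, let $S_Z$ be the semigroup of restrictions to $Z$ of the contexts that map $Z$ into itself. We claim that it satisfies the hypothesis of Lemma 2.

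Otherwise some $s\in S_Z$, given by a context $v$, restricts to an invertible map $g$ of $sZ\neq\{0\}$ with no scalar positive power. Over $\mathbb C$, each eigenspace of $g^n$ is a sum of eigenspaces of $g$, since $t^n-\mu$ has simple roots for $\mu\ne0$. So the eigenvectors of all positive powers of $g$, together with $0$, lie in finitely many proper subspaces of $sZ$. By $(*)$, some term $u$ has a value in $Z$ whose image under $s$ avoids these subspaces. Then $(v[u],v)$ is a pump, a contradiction.

*Finiteness.* Let $\kappa$ be large enough for every $S_Z$. Take a smallest term with a nonzero value on a given line. If a branch had $\kappa+1$ nodes with the same label $Z$, the $\kappa$ contexts between them would map $Z$ into itself. By Lemma 2 we could delete some of them and stay on the same line, contradicting minimality. Smallest terms therefore have bounded height, and there are finitely many lines.

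*Decidability.* Compute the lines of terms of increasing height, and stop when a round adds no line. In parallel, search for a pump. Exactly one search succeeds, provided that we can test a candidate.

Let the context act as $g$ in dimension $n$, and let $\omega$ be the value of $v^n[u]$. Then $g$ is invertible on the span of the vectors $g^j\omega$. If $g^j\omega$ is proportional to $\omega$, then $g^j$ is scalar on that span. By Lemma 1, the candidate is a pump iff $\omega\neq0$ and no $g^j\omega$ with $1\le j\le\gamma(n)$ is proportional to $\omega$. ∎

**Lemma 4.** *A finitely generated unital ring $A$ of rational matrices with integer traces is finitely generated as an abelian group.*

*Proof.* Let $I=\{a\in A\mid \mathrm{tr}(ab)=0\text{ for all }b\in A\}$. All positive powers of an element of $\mathbb QI$ have trace zero. So $\mathbb QI$ is a nil ideal of the finite-dimensional algebra $\mathbb QA$, and $I^d=0$ for some $d$.

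Choose a basis $b_1,\dots,b_s\in A$ of $\mathbb QA$. The map $a\mapsto(\mathrm{tr}(ab_i))_i$ embeds $A/I$ in $\mathbb Z^s$. Hence, for some $l$, the words of length at most $l$ in the generators span $A/I$ over $\mathbb Z$. Each word of length $l+1$ is then an integer combination of shorter words plus an element of a fixed finite set $F\subseteq I$.

Repeated substitution writes every word as an integer combination of products $w_0r_1w_1\cdots r_jw_j$, with $|w_i|\le l$ and $r_i\in F$. Those with $j\ge d$ vanish, and finitely many remain. ∎

### A.2 Proof of Theorems 1 and 2

**Lemma 5.** *Condition (T1) is decidable. If it fails, there are a sequence of moves $u$ from the root and a cycle of moves $v$ such that all moves of $uv^n$ are independent, and the resulting subspaces $V_n$ are pairwise distinct and have equal dimension.*

*Proof.* Represent a subspace by the exterior product of a basis, and $\{0\}$ by the scalar $1$. This identifies subspaces with certain lines in the exterior algebra. To a move $(e,E)$ associate the following linear map: multiply by the $m$ basis vectors of the $y$-space, contract with each form of $E$, and apply the map induced by $U_e$.

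Let $W=\{(x,y)\mid x\in V,\ E(x,y)=0\}$. On a representative of $V$, the result is nonzero exactly when the move is independent and $U_e$ is injective on $W$. It then represents $U_e(W)$.

Every move has the same effect on $V$ as a move of this special kind. First drop the dependent forms. Then, as long as $W\cap\ker U_e$ contains a nonzero vector, add to $E$ a coordinate that is nonzero on that vector. This preserves independence and does not change $U_e(W)$.

The directions are therefore exactly the lines of a multilinear system with one sort per node, the constant $1$ at the root, and unary operations. Apply Lemma 3. In a pump, each repetition of $v$ changes the dimension by the same amount, which must be zero. ∎

**Integral runs.** An *integral run* along moves $(e_i,E_i)$ from the root is a real sequence $x_0=0,y_1,x_1,\dots,y_n,x_n$ in which all the vectors

$$b_i=E_i(x_{i-1},y_i),\qquad c_i=x_i-U_{e_i}(x_{i-1},y_i)$$

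have integer entries. It is *rigid* if its moves lead to the subspace $\{0\}$.

Along a walk of the direction graph, (1) shows that any choice of the $b_i$ and $c_i$ can be realized. The corresponding end values form the whole coset $z_n$ given by

$$z_0=0,\qquad z_i=L_iz_{i-1}+N_ib_i+c_i. \tag{3}$$

Let $(\Lambda_d)$ be the least family of subgroups $\Lambda_{(p,V)}\subseteq\mathbb R^k/V$ such that

$$\Lambda_{d'}\supseteq L\Lambda_d+N\mathbb Z^E+\mathbb Z^k\quad\text{for every arc }d\to d'. \tag{4}$$

Their elements are rational. By (3), and because dependent forms can be dropped, $\Lambda_{(p,\{0\})}$ is generated by the end values of the rigid runs that end at $p$.

**Lemma 6.** *Assume (T1). Then (T2) holds iff all the groups $\Lambda_d$ are finitely generated.*

*Proof.* Regard the maps $L$ as endomorphisms of the direct sum of the spaces $\mathbb R^k/V$, over all directions. A nonempty product of them has trace zero unless it follows a closed walk. Under (T2), Lemma 4 therefore applies to the ring that they generate. The sum of the $\Lambda_d$ is generated by finitely many vectors as a module over this ring, so it is a finitely generated group.

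Conversely, let $d$ lie on a closed walk. Then $\Lambda_d$ contains the image of $\mathbb Z^k$. If it is finitely generated, it is a lattice of full rank. The walk preserves this lattice, so its trace is an integer. ∎

**Lemma 7.** *Let $X$ be a bounded symbolic state over the node $p$, in an instance with integer constants. Then its closure $\overline X$ is a polytope, and $X$ is $\overline X$ with some faces removed. The affine hull of each nonempty face is a coset of a subspace $V$ for which $(p,V)$ is a direction. Each vertex is the end value of a rigid run.*

*Proof.* The runs along the path form a nonempty polyhedron $P$ in the variables $y_1,\dots,y_n$, and $X$ is an affine image of $P$. The closure $\overline P$ is obtained by making all comparisons non-strict, and its image is $\overline X$. By Fourier–Motzkin elimination, $X$ is given by a conjunction of inequalities. It arises from $\overline X$ by removing the faces on which a strict one is tight.

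The preimage in $\overline P$ of a nonempty face $F$ of $\overline X$ is a face $F'$. Let $E_i$ consist of the forms of those comparisons at step $i$ that are tight on all of $F'$. The corresponding equations define the affine hull of $F'$. So the affine hull of $F$ is a coset of the subspace reached by the moves $(e_i,E_i)$. Every point of $F'$ is an integral run along these moves, and it is rigid if $F$ is a vertex. ∎

**Wrapped instances.** Let $D$ be a common denominator of all coefficients of the scheme. Take a finite rooted graph whose arcs are labeled by moves, compatibly with a root-preserving homomorphism to $\mathcal S$. Its *wrapped instance* replaces each arc labeled $(e,E)$ by the rules

$$\ell(x)\longrightarrow\ell'\big(U_e(x,y)+c\big)\quad\textbf{if}\quad (x,y)\in[0,D]^{k+m}\wedge E(x,y)=b,$$

for all integer vectors $b,c$ with entries of absolute value at most $C$. This instance is closed and boxed.

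Reducing all coordinates of an integral run modulo $D$ gives another integral run. Its vectors $b_i,c_i$ are bounded independently of its length. We choose $C$ so large that *every integral run along the graph, reduced modulo $D$, is a run of the wrapped instance*.

The same construction works if a fixed rational offset $c_*$ is added to the shifts of one arc, both in the rules and in the definition of integral runs.

**Theorem 1.**

*Proof.* (a)⇒(b). By Lemmas 6 and 7, there is a $q$ such that the vertices of every $\overline X$ lie in $\frac1q\mathbb Z^k$. Let $s$ be the number of directions. At most two facets of a polytope are parallel to a given facet direction. So $\overline X$ has at most $2s$ facets, and hence at most $4^s$ nonempty faces. There are at most $(2qB+1)^{k4^s}$ choices for its vertices and $2^{4^s}$ choices for the removed faces.

(b)⇒(c). Rescale the constants to integers.

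(c)⇒(d). The symbolic states expanded along a branch are pairwise distinct, and the search tree is finitely branching.

(d)⇒(e). On termination, the union of the visited symbolic states is closed under the rules. It is therefore the reachable set.

(e)⇒(a). We use the following fact: a convex set covered by countably many affine subspaces lies in one of them. Indeed, one of them must have positive Lebesgue measure within the affine hull of the set.

Suppose that $\mathcal S$ is not tame. If (T1) fails, take $u,v$ from Lemma 5. Otherwise take a closed walk $v$ that violates (T2), and a walk $u$ leading to it. Replacing $u$ by $uv$, we may assume that $u$ is nonempty.

Form the wrapped instance of the graph consisting of the path $u$ followed by the cycle $v$, with an offset $c_*$ on the last arc of $u$. Let $V_n$ be the subspace, and $X_n$ the set of values, reached along $uv^n$. By (3) and reduction modulo $D$:

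1. $X_n$ lies in countably many rational cosets of $V_n$.
2. $X_n+D\mathbb Z^k$ contains a whole coset of $V_n$.

The reachable set at the end of $u$ is $X=\bigcup_nX_n$. If it is definable, it is a finite union of convex sets. By item 1, it is then covered by finitely many cosets, each of some $V_n$. We show that this is impossible.

*Case 1: (T1) fails.* Take $c_*=0$. By item 2, a coset of each $V_n$ would be covered by countably many translates of those finitely many cosets. Every $V_n$ would thus be contained in one of finitely many $V_j$. But the $V_n$ are distinct and have equal dimension.

*Case 2: (T2) fails.* All $V_n$ equal one subspace $V$. The map $L$ of the walk $v$ has an eigenvalue $\lambda$ that is not an algebraic integer. Hence $\mathbb Q(\lambda)$ has a non-Archimedean absolute value with $|\lambda|>1$. A left eigenvector gives a nonzero linear map $\xi$, from the rational points of $\mathbb R^k/V$ to $\mathbb Q(\lambda)$, with $\xi\circ L=\lambda\xi$.

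By (3), there is a finitely generated group $\Gamma$ of rational points, independent of $c_*$, such that the cosets $z^{(n)}$ of any run after $uv^n$ satisfy

$$z^{(0)}\in c_*+\Gamma,\qquad z^{(n+1)}\in Lz^{(n)}+\Gamma .$$

By the ultrametric inequality, $|\xi|$ is bounded on $\Gamma$. Choose $c_*$ so that $|\xi(c_*)|$ exceeds this bound. Then

$$|\xi(z^{(n)})|=|\lambda|^n\,|\xi(c_*)|.$$

Each $X_n$ is nonempty by item 2. So $X$ meets infinitely many cosets of $V$, a contradiction. ∎

**Theorem 2.**

*Proof.* Decide (T1) by Lemma 5. If it holds, construct the direction graph. Starting from zero groups, iterate (4) until it stabilizes. In parallel, search for a closed walk with a non-integer trace. The iteration stabilizes iff all $\Lambda_d$ are finitely generated. By Lemma 6, exactly one of the two searches stops. In the tame case we also obtain generators of the $\Lambda_d$. ∎

### A.3 Proof of Theorem 3

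Let $\mathcal U$ be the wrapped instance of the graph with the nodes of $\mathcal S$ and one arc for every move. We show that the following are equivalent:

- (i) $q$ is a sampling denominator of $\mathcal S$.
- (ii) $q$ is exact for $\mathcal U$.
- (iii) All rigid runs of $\mathcal S^+$ end in $\frac1q\mathbb Z^{k+1}$.

(i)⇒(ii) holds by definition.

(ii)⇒(iii). Take a rigid run of $\mathcal S^+$. Until a coordinate $\psi$ is recorded, $w$ is an integer. Afterwards it differs from the recorded value by an integer.

Erase $w$ from the run and from all the sets $E_i$. If $w$ occurred in some $E_i$ after the recording, add $\psi$ to the set at the recording step. This gives an integral run of $\mathcal S$. By rigidity, its vectors $b_i,c_i$ determine $x_n$ and the recorded value, if there is one.

Reduce this run modulo $D$. We obtain a path of $\mathcal U$ on which all runs have these same values, up to integers. By (ii), the values are multiples of $1/q$.

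(iii)⇒(i). Take a run of a closed instance with integer constants. Confine each coordinate of each $y_i$ between the floor and the ceiling of its value in this run. The runs along the path that obey these extra constraints form a nonempty polytope.

Choose a vertex of it, and let $E_i$ contain the forms that are tight there at step $i$. The vertex is an integral run, and its homogeneous equations have only the zero solution. Recording any one coordinate of any $(x_{i-1},y_i)$ therefore gives a rigid run of $\mathcal S^+$. By (iii), that coordinate and $x_n$ lie on the grid.

If $\mathcal S^+$ is tame, the least $q$ satisfying (iii) is the least common denominator of the computed generators of its groups $\Lambda_{(p,\{0\})}$. Conversely, suppose that (iii) holds for some $q$. By Lemma 7, every bounded instance of $\mathcal S^+$ then has finitely many symbolic states, so $\mathcal S^+$ is tame by Theorem 1. The last claim of the theorem follows from (ii)⇒(i). ∎

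### A.4 Proof of Theorem 4

The normals are the lines of a multilinear system, since $\mathrm{elim}$ is multilinear. Lemma 3 therefore decides (R1). Given (R1), condition (R2) is a finite check.

In a derivation (2), the determinant is nonzero. So the $f_i$ are linearly independent, and their $y$-parts have rank $m$. Consequently:

$(\dagger)$ The equations $f_i(x,y)=\beta_i$ have a solution $y$ iff $\nu(x)=\sum_i\alpha_i\beta_i$. The solution is unique and depends linearly on $(x,\beta)$.

**Sufficiency.** Let $(G_\nu)$ be the least family of subgroups of $\mathbb Q$ such that, in each derivation,

- $G_\nu\supseteq\alpha_i\mathbb Z$ if $f_i$ is taken from $\Phi_e$, and
- $G_\nu\supseteq\alpha_i\big(G_{\nu_i}+\nu_i(\mathbb Z^k)\big)$ if $f_i=\nu_i\circ U_e$.

By (R2), the product of the weights along any walk is an integer multiple of the product along a simple path. With (R1), it follows that each $G_\nu$ has bounded denominators.

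Take a boxed instance with integer constants. At a location over $p$, partition the states by the signs of $\nu(x)-g$, for all normals $\nu$ at $p$ and all $g\in G_\nu$. Each class is given by finitely many comparisons, and finitely many classes meet any bounded set.

For a class $C$, membership of $x$ in $\mathrm{Pre}_r(C)$ is the solvability in $y$ of a finite system of inequalities $f(x,y)\bowtie\beta$. In each of them, either $f\in\Phi_e$ and $\beta\in\mathbb Z$, or $f=\nu'\circ U_e$ and $\beta\in G_{\nu'}+\nu'(\mathbb Z^k)$.

By Motzkin's transposition theorem, such a system is unsolvable iff a nonnegative combination of its inequalities cancels $y$ and is false. It suffices to consider extreme combinations, whose $y$-parts form minimal linearly dependent sets. The truth of one of these depends only on the sign of $\sum_i\mu_i(f_i-\beta_i)$, where $\mu$ is the dependence.

If $\sum_i\mu_if_i=0$, this sign does not depend on $x$. Otherwise, add coordinates of $y$ to obtain $m+1$ forms whose $y$-parts have rank $m$. These forms give a derivation whose coefficients are proportional to $\mu$, extended by zeros. So the expression is a nonzero multiple of $\nu(x)-g$, for a normal $\nu$ and some $g\in G_\nu$. The partition is therefore a bisimulation.

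Since the instance is boxed, all but finitely many classes consist of states without successors. Merging these at each location gives a finite bisimulation.

**Necessity.** Call a set *observable* if it is built from the sets of all states at a location by finite unions, finite intersections, and the maps $\mathrm{Pre}_r$. Observable sets are unions of classes of every bisimulation. It suffices to construct a boxed instance with infinitely many of them. Its locations will be the nodes of the scheme. Put $\mathbb B=[-1,1]^k$, and use the maximum norm.

*Case 1: (R1) fails.* For each move $(e,E)$, take the rule with shift $0$ and guard

$$(x,y)\in[-1,1]^{k+m}\wedge E(x,y)=0.$$

For every normal $\nu$, some neighborhood of $0$ in $\ker\nu$ is observable. This follows by induction on derivations. Intersect the sets obtained for the $\nu_i$, and apply $\mathrm{Pre}$ for the rule whose set $E$ consists of the remaining $f_i$. By $(\dagger)$, the result is a neighborhood of $0$ in $\ker\nu$. Different normals give different sets.

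*Case 2: (R1) holds and (R2) fails.* There are finitely many derivations. In each, the normals $\nu_i$ are linearly independent. Below, the indices $i,j$ range over these normals. Make the following choices for all derivations simultaneously:

- integer vectors $a_j$, and a common integer $\theta>0$, with $\nu_i(a_j)=\theta$ for $i=j$ and $0$ otherwise;
- $\varepsilon>0$ such that $\|\sum_i g_ia_i/\theta\|\le\frac12$ whenever all $|g_i|\le\varepsilon$;
- a rational $\eta>0$ such that $\eta\theta\le\varepsilon$, such that $\eta\theta|\alpha|\le\varepsilon$ for all weights $\alpha$, and such that every point of $W=\bigcap_i\ker\nu_i$ is within $\frac12$ of $W\cap\eta\mathbb Z^k$.

Fix a cycle whose product is not an integer, and a prime $\wp$ dividing the denominator of that product. Put $\eta'=\eta/\wp^J$, for a large $J$. For each move $(e,E)$ and each shift $c\in\eta'\mathbb Z^k$ with $\|c\|\le R$, take the rule with guard

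$$x\in\mathbb B\ \wedge\ \|y\|\le R\ \wedge\ E(x,y)=0.$$

Write $H(\nu,g)=\{x\in\mathbb B\mid\nu(x)=g\}$, at the node of $\nu$.

*Claim.* For large $R$, the following holds in every derivation. If the sets $H(\nu_i,g_i)$ are observable, with $|g_i|\le\varepsilon$, and if $h_i\in\eta'\theta\mathbb Z$ satisfy $|h_i|\le2\varepsilon$, then

$$H\Big(\nu,\ \sum_i\alpha_i(g_i-h_i)\Big)$$

is observable.

Let $E$ be the set of forms that the derivation takes from $\Phi_e$. Consider the union of $\mathrm{Pre}_r\big(\bigcap_iH(\nu_i,g_i)\big)$ over the rules $r$ for $(e,E)$ whose shifts satisfy $\nu_i(c)=h_i$ for all $i$. By $(\dagger)$, this union is contained in the displayed set.

Conversely, let $x$ be in the displayed set. By $(\dagger)$, there is a $y$ with $E(x,y)=0$ and $\nu_i(U_e(x,y))=g_i-h_i$. The point

$$U_e(x,y)+\sum_i(h_i-g_i)a_i/\theta$$

lies in $W$, hence within $\frac12$ of some $c'\in W\cap\eta\mathbb Z^k$. The shift $c=\sum_ih_ia_i/\theta-c'$ then leads from $x$ into $\bigcap_iH(\nu_i,g_i)$. Both $y$ and $c$ are uniformly bounded, which determines $R$ and proves the claim.

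With all $g_i=h_i=0$, the claim shows by induction that every $H(\nu,0)$ is observable. Now follow the chosen cycle forever, using $g_i=h_i=0$ for the arguments that are not on the current arc. An arc of weight $\alpha$ changes the current offset $g$ to $\alpha(g-h)$.

Start from $g=0$ with $h=\eta'\theta$. At every later arc, choose $h\in\eta\theta\mathbb Z$ with $|g-h|\le\eta\theta$. All offsets stay in $[-\varepsilon,\varepsilon]$, so the corresponding sets are observable and nonempty.

The $\wp$-adic absolute values of the partial products of the weights are bounded away from zero, since a full turn multiplies them by a factor greater than $1$. For large $J$, induction therefore gives $|g|_\wp>|\eta\theta|_\wp\ge|h|_\wp$ at every arc after the first. Each such arc multiplies $|g|_\wp$ by $|\alpha|_\wp$, and each full turn increases it. We obtain infinitely many different offsets for one normal, and hence infinitely many observable sets. ∎

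### A.5 Proof of Corollary 1

The semantics of $\pi(\mathcal N)$ is a closed instance of $\mathcal S(\mathcal N,K)$ with zero shifts. Clocks and delays never exceed the largest upper bound, so we can box its guards without changing its runs.

1. Theorem 1 gives finitely many symbolic states. The theory of [1] separates ticks from firings and may skip a tick. Skipping corresponds to extra rules with the guard $y=0$, which still form an instance. The symbolic state after a tick is determined by the one before it. So that theory also has finitely many symbolic states.
2. Finite sequences are covered by the definition of $q$. Each delay has finitely many possible grid values, so König's lemma covers infinite sequences.
3. By Theorem 4, a finite bisimulation exists. Partition refinement, using quantifier elimination, therefore terminates with a finite quotient on which CTL can be checked.
4. The parametric semantics is a bounded instance of the parametric scheme, so folding terminates as in item 1. Project the reachable states that satisfy the target onto the parameters. This solves reachability synthesis, and the complement within the initial constraint solves safety synthesis.

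The conditions on the schemes are decidable by Theorems 2–4. ∎
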